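# Global Convergence of Meta-Gradient Descent over Stepsize Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

A stepsize schedule can be learned by unrolling $N$ steps of gradient descent and differentiating the final loss. This meta objective is nonconvex even for quadratic tasks. To our knowledge, convergence to its global optimum has been proved only when all steps share one stepsize. We settle the quadratic case for every horizon $N$. For any task distribution with finite moments, every second-order stationary point is globally optimal, and it matches the best $N$-step first-order method with task-independent coefficients. Whenever the optimal loss is positive, meta-gradient descent on the logarithm of the loss converges to the optimum if and only if the initial stepsizes are pairwise distinct. The convergence is linear and needs no perturbation or warm start. The iteration count is polynomial in $N$ for spectra that cover an interval, and for arbitrary spectra of bounded condition number after a small random rescaling. We also give guarantees for sampled tasks and a landscape theorem for learned momentum.

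## 1 Introduction

Learning to optimize replaces the manual design of an algorithm by training on a family of tasks (Gregor and LeCun, 2010; Andrychowicz et al., 2016). The usual procedure has two loops. The inner loop runs a parameterized optimizer for $N$ steps. The outer loop differentiates the final loss through those steps and updates the parameters. The outer problem is nonconvex, and its gradients can explode or vanish with $N$ (Metz et al., 2019).

A basic instance is to learn one stepsize per iteration (Maclaurin et al., 2015). On quadratics this freedom is enough for acceleration: a good schedule improves the dependence on the condition number from $\kappa$ to $\sqrt\kappa$ (Young, 1953). Takabe and Wadayama (2020) observed that trained schedules resemble the accelerated Chebyshev steps.

Existing theory does not explain why training finds such schedules. Wang et al. (2021) proved that meta-gradient descent finds the best *constant* stepsize on a quadratic. Their unrolled loss is convex in its one variable, and a constant stepsize does not accelerate. With $N$ free stepsizes, the loss has $N!$ isolated global minimizers, and the best constant schedule is a saddle point. We ask whether meta-gradient descent finds the optimal schedule, and how long it takes.

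### 1.1 Summary of Contributions

- **Landscape.** Every second-order stationary point attains the least loss of all linear $N$-step methods (Theorem 1).

- **Convergence rate.** From any pairwise distinct initial stepsizes, meta-gradient descent reaches relative error $\epsilon$ in $\widetilde O(N^2\chi^4)+O(N\chi^2\log(1/\epsilon))$ iterations (Theorem 2). Here $\chi$ is a condition number of the task distribution. The initial spacing enters only logarithmically.

- **Computational complexity.** We bound $\chi$ polynomially in $N$ for two broad classes of distributions and show that dependence on $\chi$ is necessary (Proposition 5). We also give a distribution-free guarantee (Corollary 1) and guarantees for sampled tasks (Theorem 3).

- **Extensions and limits.** Learning nonnegative momentum creates no spurious local minima (Theorem 4). The convergence theorem applies to linear transformers with untied layers and isotropic initialization (Corollary 2). Inner gradient noise and general validation losses can both create spurious minima (Proposition 6).

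The analysis rests on one identity: the difference of two coordinates of the meta gradient equals the difference of the two stepsizes times an entry of a Gram matrix. It shows that nearby stepsizes repel each other at a geometric rate. It also shows that, once the stepsizes are separated, a small gradient forces the Gram matrix to be nearly diagonal. This gives gradient dominance without inverting a Vandermonde matrix, whose conditioning can be exponential in $N$.

### 1.2 Related Works

**Training of unrolled optimizers.** The closest work is Wang et al. (2021), from which we take the logarithmic meta objective. Sambharya and Stellato (2024) solve the two- and three-step quadratic problems in closed form. Song et al. (2025) analyze an overparameterized neural optimizer. Gupta and Roughgarden (2017) study the sample complexity of stepsize selection. Naganuma et al. (2026) run gradient descent over schedules numerically in stochastic linear regression.

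For our descent step, we write the meta gradient in product form and bound its smoothness explicitly in $N$. Ji et al. (2020) use this technique to prove stationarity in meta-learning.

**Transformers that learn optimizers.** Ahn et al. (2023) identify critical points of multi-layer linear transformers that implement preconditioned gradient descent. Gatmiry et al. (2024) prove convergence of gradient flow when all layers share their weights. Cai and Cao (2026) study how training a chain-of-thought transformer produces heavy-ball acceleration.

**Optimal polynomial methods.** It is classical that the best method for a given spectral measure comes from an orthogonal polynomial (Fischer, 1996; Pedregosa and Scieur, 2020). Our contribution concerns the training dynamics. At a stationary point, our identity reduces to the orthogonality of Lagrange polynomials at Gaussian quadrature nodes (Szegő, 1975).

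**Nonconvex landscapes.** Kohn et al. (2022) study losses over products of polynomials and relate the additional critical points to repeated roots. Gradient descent generically avoids strict saddles (Lee et al., 2016), but escaping them can take exponential time (Du et al., 2017). A landscape theorem alone therefore does not give our rate.

**Notations.** $\mathcal P_n$ denotes the real polynomials in $\lambda$ of degree at most $n$. We write $|\cdot|$ for the Euclidean norm, $\log^+ x=\max\{0,\log x\}$, and $\operatorname{gap}(\eta)=\min_{s\ne t}|\eta_s-\eta_t|$. Throughout, $N\ge2$.

## 2 Problem Formulation and Algorithms

A task $\tau$ consists of a symmetric matrix $H\succeq0$, a minimizer $x^*$, and a starting point $x_0$. Its loss is $f_\tau(x)=\frac12(x-x^*)^\top H(x-x^*)$. These three objects may have any joint distribution, including a point mass. For $\eta\in\mathbb R^N$, define

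$$
\text{(Inner loop)}\qquad x_t=x_{t-1}-\eta_t\nabla f_\tau(x_{t-1}),\quad t=1,\dots,N, \tag{1}
$$

$$
\text{(Meta objective)}\qquad F(\eta)=\mathbb E_\tau f_\tau(x_N). \tag{2}
$$

We have $x_N-x^*=p_\eta(H)(x_0-x^*)$, where $p_\eta(\lambda)=\prod_{t}(1-\eta_t\lambda)$.

Let $(\lambda_j,u_j)$ be orthonormal eigenpairs of $H$. Let $\nu_\tau$ put mass $\frac12\lambda_j(u_j^\top(x_0-x^*))^2$ at each $\lambda_j$, and set $\nu=\mathbb E\nu_\tau$. This is a measure on $(0,\infty)$ of total mass $F(0)$. We always assume that its moments of orders $0,\dots,2N$ are finite. With $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ taken in $L^2(\nu)$,

$$
F(\eta)=\|p_\eta\|^2. \tag{3}
$$

Theorems 1 and 2 use only (3). They therefore also cover the squared gradient norm and the squared distance to the solution set, which merely reweight $\nu$.

A *linear $N$-step method* has iterates $x_t=x_0-\sum_{j<t}h_{tj}\nabla f_\tau(x_j)$ with task-independent scalars $h_{tj}$. This includes the heavy-ball, Nesterov and Chebyshev methods with any tuning. It excludes conjugate gradients. Each such method has loss $\|p\|^2$ for some $p$ in $\mathcal R_N=\{p\in\mathcal P_N:p(0)=1\}$. Our benchmark is

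$$
F^*=\min_{p\in\mathcal R_N}\|p\|^2 .
$$

### 2.1 Meta-Gradient Descent

Let $J=\frac12\log F$.

> **Algorithm 1 (Meta-gradient descent).**
> **Input:** an initial schedule $\eta^0$ and a meta stepsize $\beta$.
> For $k=0,1,\dots$:
> 1. Run the inner loop (1) with schedule $\eta^k$.
> 2. Compute $\nabla J(\eta^k)$ by back-propagation.
> 3. Set $\eta^{k+1}=\eta^k-\beta\nabla J(\eta^k)$.

In the sampled version, $F$ is replaced by the average loss over $B$ tasks.

For a schedule with $F(\eta)>0$, write $p=p_\eta$ and define

$$
q_t=\prod_{j\ne t}(1-\eta_j\lambda),\qquad v_t=\frac{\lambda q_t}{\|p\|},\qquad g_t=\Big\langle v_t,\frac p{\|p\|}\Big\rangle,\qquad \Gamma_{st}=\langle v_s,v_t\rangle .
$$

**Proposition 1.** *The meta gradient and Hessian are*

$$
\nabla J=-g,\qquad \nabla^2J=2\Gamma-\operatorname{diag}(\Gamma)-2gg^\top .
$$

*Moreover, for all $s\neq t$,*

$$
g_s-g_t=(\eta_s-\eta_t)\Gamma_{st}. \tag{4}
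$$

### 2.2 Technical Assumptions and Definitions

**Definition 1.** A schedule is *$\epsilon$-optimal* if $F(\eta)\le(1+\epsilon)F^*$.

We use relative error because $F^*$ can be exponentially small in $N$.

**Assumption 1.** The support of $\nu$ has at least $N+1$ points.

This is equivalent to $F^*>0$. It excludes only the case in which one schedule solves almost every task exactly.

**Definition 2.** Positive numbers $(\delta,S)$ are *admissible* if, for all $q\in\mathcal P_{N-1}$ and $a\in\mathbb R$,

$$
\delta\|\lambda q\|\le\|(1-a\lambda)q\|,\qquad \|q\|\le S\|\lambda q\|. \tag{5}
$$

We call $\chi=S/\delta$ the *meta condition number*.

Admissible constants always exist under Assumption 1 (Appendix A), so (5) is not an extra assumption. Taking $a=0$ shows that $\chi\ge1$. Increasing $S$ or decreasing $\delta$ preserves admissibility.

## 3 Convergence Analysis of Meta-Gradient Descent

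We first describe the landscape. We then prove the convergence rate and bound its constants.

### 3.1 Landscape of the Meta Objective

**Theorem 1.** *We have $\min_\eta F(\eta)=F^*$, and the following statements hold.*

1. *Every stationary point with pairwise distinct entries attains $F^*$.*
2. *If $F(\eta)>0$ and two entries of $\eta$ coincide, then $\nabla^2F(\eta)$ has a negative eigenvalue.*

*Hence every point with $\nabla F=0$ and $\nabla^2F\succeq0$ is a global minimizer.*

*Under Assumption 1, the global minimizers are the $N!$ permutations of one schedule with distinct positive entries. At each of them, $\nabla^2J$ is diagonal and positive definite.*

If the spectrum lies in $[\mu,L]$ with $\kappa=L/\mu$, the classical Chebyshev bound gives

$$
F^*\le4\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2N}F(0).
$$

Every local minimizer is therefore an accelerated method.

### 3.2 Convergence Analysis with Exact Meta Gradients

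In this subsection, Assumption 1 holds and $(\delta,S)$ is admissible. Let $Q=[-S,S]^N$ and $J^*=\frac12\log F^*$. The logarithmic objective is smooth on the whole space.

**Proposition 2.** *For every $\eta\in\mathbb R^N$, we have $-\delta^{-2}I\preceq\nabla^2J(\eta)\preceq2N\delta^{-2}I$. For every $\eta\in Q$, we have $J(\eta)-J^*\le N\log(2\chi)$.*

By Theorem 1, every suboptimal stationary point has repeated entries. The next result shows that the iterates move away from such schedules and stay away.

**Proposition 3.** *Let $0<\beta\le\delta^2/(2N)$ and $\theta=\beta/(8S^2)$. For $\eta\in Q$, let $\eta^+=\eta-\beta\nabla J(\eta)$. Then $\eta^+\in Q$, every difference $\eta_s-\eta_t$ keeps its sign, and*

$$
\operatorname{gap}(\eta^+)\ge\min\{\delta/2,\ (1+\theta)\operatorname{gap}(\eta)\}.
$$

On separated schedules, the gradient controls the suboptimality.

**Proposition 4.** *If $\eta\in Q$ and $\operatorname{gap}(\eta)\ge\delta/2$, then*

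$$
|\nabla J(\eta)|^2\ge\frac1{8S^2}\min\Big\{J(\eta)-J^*,\ \frac1{512\chi^2}\Big\}.
$$

**Theorem 2.** *Run Algorithm 1 from $\eta^0\in Q$ with $0<\beta\le\delta^2/(2N)$. Let $\gamma=\operatorname{gap}(\eta^0)$ and $\epsilon\in(0,1]$.*

1. *If $\gamma>0$, then $\eta^k$ converges to the global minimizer whose entries have the same order as those of $\eta^0$. It is $\epsilon$-optimal for all $k\ge K$, where*

$$
K=3+\left\lceil\frac{16S^2}{\beta}\Big(\log^+\frac\delta\gamma+512N\chi^2\log(2\chi)+\log\frac1\epsilon\Big)\right\rceil. \tag{6}
$$

2. *If $\gamma=0$, then $\inf_kF(\eta^k)>F^*$.*

Since $S$ can be enlarged, Theorem 2 covers every initialization in $\mathbb R^N$. For $\beta=\delta^2/(2N)$, the prefactor in (6) is $32N\chi^2$. The three terms correspond to separating the stepsizes, approaching the optimal value, and converging linearly.

The order of the stepsizes does not affect $F$, but it matters for numerical stability (Agarwal et al., 2021). Theorem 2 lets the user choose that order through the initialization.

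### 3.3 Polynomial Complexity and Sampled Tasks

Let $0\le\mu<L$ and $\rho>0$. A nonzero measure $\nu$ supported in $[\mu,L]$ has *coverage $\rho$* if every closed subinterval of length $(L-\mu)/(4N^2)$ carries at least a fraction $\rho$ of its mass.

**Proposition 5.**

1. *If $\nu$ has coverage $\rho$, then Assumption 1 holds and the following constants are admissible:*

$$
\delta=\frac{\sqrt\rho}{32N^2L}\cdot\frac{L-\mu}{L+\mu},\qquad S=\frac{32N^2}{L\sqrt\rho}. \tag{7}
$$

2. *Take any task distribution with $F(0)>0$ and spectrum in $[\mu,L]$, where $\mu>0$. Multiply each Hessian by an independent uniform variable on $[1-\zeta,1]$, where $0<\zeta\le1/2$. The resulting distribution satisfies Assumption 1 and admits $\chi=400N^3L/(\mu\zeta)$.*

3. *For $N=2$, there are measures on $\{1,2,3\}$ with admissible $\chi\to\infty$ for which $\nabla^2J$ has condition number $\Omega(\chi^2)$ at the minimizers.*

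Suppose $\nu$ has a density bounded below by a constant times a power of the distance to the endpoints. Then $1/\rho$ is polynomial in $N$. This covers Marchenko–Pastur and power-law spectra, including those with $\mu=0$. Part 1 also covers a single quadratic with sufficiently dense eigenvalues.

Part 2 places no condition on the shape of the spectrum. Random rescaling is already used to train learned optimizers (Lv et al., 2017).

Part 3 shows that, for every constant $\beta$, the linearized update can have spectral radius at least $1-O(\chi^{-2})$. The factor $\chi^2$ in the linear rate is thus necessary.

A regularizer gives a guarantee that needs only an upper bound on the spectrum.

**Corollary 1.** *Let $\nu\ne0$ be supported in $(0,L]$, and let $\epsilon\in(0,1]$. Start from $\eta_t^0=t/(NL)$ and apply Algorithm 1 with $F$ replaced by*

$$
F(\eta)+\frac{\epsilon F(0)}L\int_0^Lp_\eta(\lambda)^2\,d\lambda .
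$$

*For a meta stepsize depending only on $N,L,\epsilon$, after $\operatorname{poly}(N,1/\epsilon)$ iterations,*

$$
F(\eta^k)\le\min\big\{\|p\|^2:\ p\in\mathcal R_N,\ |p|\le1\text{ on }[0,L]\big\}+3\epsilon F(0).
$$

The comparison class contains every linear $N$-step method whose final loss is at most its initial loss on all convex $L$-smooth quadratics.

**Theorem 3.** *Suppose $\nu$ has coverage $\rho$ and $f_\tau(x_0)\le R\,F(0)$ almost surely. Let $\delta$ be half, and $S$ twice, the value in (7). Let $\eta^0\in Q$ have distinct entries, let $0<\beta\le\delta^2/(2N)$, and let $\epsilon,\xi\in(0,1/2]$. Define $K$ by (6). Each statement below holds with probability at least $1-\xi$.*

1. *Suppose every iteration uses the same $B$ independent tasks, with*
$$
B\ge\frac{12R}{\rho\epsilon^2}\log\frac{2(N+1)}\xi .
$$
*Then $\eta^K$ is $7\epsilon$-optimal for the population objective.*

2. *Suppose every iteration uses $B$ fresh tasks, with*
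$$
B\ge\frac{3072RN\chi^2}{\rho}\max\Big\{\frac4\epsilon,\,512\chi^2\Big\}\log\frac{4K(N+1)}\xi .
$$
*Then $\eta^{2K}$ is $\epsilon$-optimal for the population objective.*

Neither bound depends on the dimension of the tasks.

### 3.4 Comparison with Existing Guarantees

**Table 1.** Global guarantees for unrolled optimizers on quadratic tasks.

| Result | Learned parameters | Tasks | Guarantee |
|---|---|---|---|
| Wang et al. (2021) | One shared stepsize | One quadratic | Best constant stepsize in $\operatorname{poly}(1/\epsilon)$ iterations |
| Gatmiry et al. (2024) | One shared preconditioner | Gaussian regression | Convergence of gradient flow |
| Sambharya and Stellato (2024) | Up to three free stepsizes | Quadratics | Closed-form optimum |
| Theorem 2 | $N$ free stepsizes | Any distribution with $F^*>0$ | Linear convergence to the best linear $N$-step method |

## 4 Extensions and Limits

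### 4.1 Learned Momentum

Replace (1) by

$$
x_t=x_{t-1}-\alpha_t\nabla f_\tau(x_{t-1})+b_t(x_{t-1}-x_{t-2}),
$$

with $b_1=0$. The learned parameters are $\alpha_1,\dots,\alpha_N$ and $b_2,\dots,b_N$. Let $p_{\alpha,b}\in\mathcal R_N$ be the resulting polynomial.

**Theorem 4.**

1. *On the domain $\alpha_t>0$, $b_t\ge0$, every local minimizer of $\|p_{\alpha,b}\|^2$ attains $F^*$.*
2. *Let $\Psi$ be convex and differentiable on $\mathcal R_N$. Every stationary point of $\Psi(p_{\alpha,b})$ at which all learned parameters are nonzero attains $\min_{\mathcal R_N}\Psi$.*

The output $x_N$ is affine in the polynomial. Part 2 therefore covers expected convex validation losses whenever they are finite and differentiable.

### 4.2 Linear Transformers with Untied Layers

In the parameterization of Ahn et al. (2023), an $N$-layer linear transformer runs gradient descent with preconditioners $A_1,\dots,A_N$. For noiseless isotropic Gaussian regression, its population loss is proportional to

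$$
\mathcal L(A)=\mathbb E\|(I-A_NH)\cdots(I-A_1H)\|_{\mathrm F}^2 .
$$

Here $H$ is the sample covariance of $n$ standard Gaussian vectors in $\mathbb R^d$. We take $n\ge d$.

**Corollary 2.** *Initialize $A_t=\eta_t^0I$ with pairwise distinct $\eta^0_t$. Gradient descent on $\frac12\log\mathcal L$ over the full matrices, with a sufficiently small constant stepsize, converges linearly in loss to $\min_{p\in\mathcal R_N}\mathbb E\|p(H)\|_{\mathrm F}^2$.*

We do not claim that this value is optimal among all matrix preconditioners.

### 4.3 Where the Landscape Result Fails

**Proposition 6.** *For $N=2$, learning $\eta$ in (1) can have a non-global local minimum after either of these changes:*

1. *the final iterate is evaluated by a different strongly convex quadratic;*
2. *the inner gradients contain independent additive noise of arbitrarily small variance.*

In particular, Theorem 1 does not follow just from convexity in the polynomial coefficients.

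## 5 Conclusion

On quadratic tasks, meta-gradient descent learns the optimal linear first-order method from every schedule with distinct entries. The stepsizes repel each other, and their separation yields gradient dominance. The analysis assumes exact arithmetic, and we have not optimized the powers of $N$. Convergence rates for learned momentum and for general matrix initializations remain open.

# Supplementary Materials

Let $V=\lambda\mathcal P_{N-1}$. This space has dimension $N$, and $\mathcal R_N=p_\eta+V$ for every $\eta$. For $s\ne t$, let $q_{st}=\prod_{j\ne s,t}(1-\eta_j\lambda)$. We repeatedly use

$$
p\,q_{st}=q_sq_t,\qquad q_s-q_t=(\eta_s-\eta_t)\lambda q_{st}. \tag{8}
$$

## A Proofs in Section 2

### A.1 Proof of Proposition 1

We have $\partial_tp=-\lambda q_t$ and $\partial_t^2p=0$. For $s\ne t$, we have $\partial_s\partial_tp=\lambda^2q_{st}$. Hence $\partial_tF=-2Fg_t$ and $\partial_t^2F=2F\Gamma_{tt}$. By (8),

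$$
\partial_s\partial_tF=2\langle\lambda q_s,\lambda q_t\rangle+2\langle p,\lambda^2q_{st}\rangle=4F\Gamma_{st}.
$$

Substituting into $\nabla J=\nabla F/(2F)$ and $\nabla^2J=\nabla^2F/(2F)-\nabla F\nabla F^\top/(2F^2)$ gives the two formulas. Using (8) again,

$$
g_s-g_t=(\eta_s-\eta_t)\frac{\langle\lambda^2q_{st},p\rangle}F=(\eta_s-\eta_t)\Gamma_{st}. \qquad\blacksquare
$$

### A.2 Existence of Admissible Constants

Under Assumption 1, $\|\cdot\|$ is a norm on $\mathcal P_N$. Thus $\{q\in\mathcal P_{N-1}:\|\lambda q\|=1\}$ is compact. Let $S$ be the maximum of $\|q\|$ on this set.

For $q$ in this set and $|a|\ge S+1$, we have $\|(1-a\lambda)q\|\ge1$. The remaining pairs $(q,a)$ form a compact set, on which $\|(1-a\lambda)q\|$ is continuous and positive. This gives $\delta>0$. $\blacksquare$

## B Proof in Section 3.1: Landscape

**Distinct entries.** The polynomials $q_1,\dots,q_N$ are linearly independent. Indeed, suppose $\sum_ta_tq_t=0$. Evaluating at $1/\eta_t$ gives $a_t=0$ whenever $\eta_t\neq0$. At most one coefficient remains, and it must also vanish.

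The polynomials $\lambda q_t$ therefore span $V$. Stationarity says that $p$ is orthogonal to each of them. So $p$ has minimum norm in $p+V=\mathcal R_N$, which proves part 1.

**Repeated entries.** Suppose $\eta_s=\eta_t$. Add $h$ to one entry and subtract $h$ from the other. The polynomial becomes $p-h^2\lambda^2q_{st}$. By (8), its squared norm is

$$
F(\eta)-2h^2\|\lambda q_s\|^2+O(h^4).
$$

If $\|\lambda q_s\|=0$, then $p=0$ almost everywhere, because $\nu$ is a measure on $(0,\infty)$. Thus $F(\eta)>0$ gives negative curvature, which proves part 2.

**Attainment.** If $\nu$ has at most $N$ support points, including their reciprocals among the stepsizes gives $F=0=F^*$.

Otherwise $\|\cdot\|$ is a norm on $\mathcal P_N$, so the coefficients of $p_\eta$ are bounded on each sublevel set of $F$. Since $|\eta|^2=p_\eta'(0)^2-p_\eta''(0)$, the sublevel sets are compact. Hence $F$ has a minimizer. Its entries are distinct by part 2, so it attains $F^*$ by part 1.

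**Structure of the minimizers.** Under Assumption 1, the minimum-norm element of $\mathcal R_N$ is unique. It determines $\eta$ up to permutation. For every $\eta$, substituting $p=q_t-\eta_t\lambda q_t$ into the definition of $g_t$ gives

$$
g_t=\Gamma_{tt}(c_t-\eta_t),\qquad c_t=\frac{\langle\lambda q_t,q_t\rangle}{\|\lambda q_t\|^2}\in(0,S]. \tag{9}
$$

The upper bound follows from Cauchy–Schwarz and (5). At a minimizer $g=0$, so $\eta_t=c_t>0$. By (4), $\Gamma$ is diagonal there. Proposition 1 then gives $\nabla^2J=\operatorname{diag}(\Gamma)\succ0$. $\blacksquare$

## C Proofs in Section 3.2: Exact Meta Gradients

### C.1 Auxiliary Lemma

**Lemma 1.** *For every $\eta$ and all $s,t$, we have $|\Gamma_{st}|\le\delta^{-2}$. If $\eta\in Q$, then $\Gamma_{tt}\ge1/(4S^2)$. If also $|\eta_s-\eta_t|\le\delta$, then $\Gamma_{st}\ge1/(8S^2)$.*

*Proof.* By (5), $\delta\|\lambda q_t\|\le\|p\|$. Hence $\|v_t\|\le1/\delta$, which gives the first claim.

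For $|a|\le S$ and $q\in\mathcal P_{N-1}$, the triangle inequality gives

$$
\|(1-a\lambda)q\|\le2S\|\lambda q\|. \tag{10}
$$

Taking $q=q_t$ and $a=\eta_t$ proves the second claim.

For the third, let $s\ne t$ and apply (5) with $q=\lambda q_{st}$ and $a=\eta_t$. This gives $\delta\|\lambda^2q_{st}\|\le\|\lambda q_s\|$. By (8),

$$
\|v_s-v_t\|\le\frac{|\eta_s-\eta_t|}\delta\|v_s\|\le\|v_s\|.
$$

Therefore $2\Gamma_{st}=\|v_s\|^2+\|v_t\|^2-\|v_s-v_t\|^2\ge\Gamma_{tt}\ge1/(4S^2)$. $\blacksquare$

### C.2 Proof of Proposition 2

Cauchy–Schwarz gives $\Gamma\succeq gg^\top$. By Proposition 1 and Lemma 1,

$$
-\delta^{-2}I\preceq-\operatorname{diag}(\Gamma)\preceq\nabla^2J\preceq2\Gamma\preceq2N\delta^{-2}I.
$$

Let $\eta\in Q$ and let $\eta^*$ be a minimizer. By (10) and (5), every $q\in\mathcal P_{N-1}$ satisfies

$$
\|(1-\eta_t\lambda)q\|\le2\chi\|(1-\eta_t^*\lambda)q\|.
$$

Replacing the $N$ coordinates one at a time gives $\|p_\eta\|\le(2\chi)^N\|p_{\eta^*}\|$. $\blacksquare$

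### C.3 Proof of Proposition 3

By (9), $\eta_t^+=(1-\beta\Gamma_{tt})\eta_t+\beta\Gamma_{tt}c_t$. This is a convex combination of points in $[-S,S]$, so $\eta^+\in Q$.

By (4),

$$
\eta_s^+-\eta_t^+=(1+\beta\Gamma_{st})(\eta_s-\eta_t). \tag{11}
$$

By Lemma 1, the factor is always at least $1/2$. Signs are therefore preserved, and a distance larger than $\delta$ remains at least $\delta/2$. For a distance at most $\delta$, the factor is at least $1+\theta$. $\blacksquare$

### C.4 Proof of Proposition 4

If $|g|>\delta/(64S^2)$, then $|g|^2>\frac1{8S^2}\cdot\frac1{512\chi^2}$ and the claim holds. Assume from now on that $|g|\le\delta/(64S^2)$.

Define $C_{st}=1/(\eta_s-\eta_t)$ for $s\ne t$, and $C_{tt}=0$. Let $D=\operatorname{diag}(g)$. Identity (4) says that

$$
\Gamma-\operatorname{diag}(\Gamma)=DC-CD.
$$

On either side of $\eta_s$, the $j$-th nearest entry is at distance at least $j\delta/2$. Thus

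$$
\sum_tC_{st}^2\le\frac8{\delta^2}\sum_{j\ge1}\frac1{j^2}\le\frac{16}{\delta^2}.
$$

Since $C$ is antisymmetric, $\|CD\|_{\mathrm F}=\|DC\|_{\mathrm F}\le4|g|/\delta$. By Lemma 1,

$$
\Gamma\succeq\Big(\frac1{4S^2}-\frac{8|g|}\delta\Big)I\succeq\frac1{8S^2}I.
$$

In particular, $v_1,\dots,v_N$ is a basis of $V$. The orthogonal projection of $p/\|p\|$ onto $V$ has squared norm $g^\top\Gamma^{-1}g$. Since $F^*$ is the squared distance from $p$ to $V$,

$$
z:=1-\frac{F^*}{F(\eta)}=g^\top\Gamma^{-1}g\le8S^2|g|^2\le\frac12.
$$

Finally, $J-J^*=-\frac12\log(1-z)\le z\le8S^2|g|^2$. $\blacksquare$

### C.5 Proof of Theorem 2

Let $\Delta_k=J(\eta^k)-J^*$ and $c=1/(512\chi^2)$. By Propositions 2 and 3, all iterates lie in $Q$ and satisfy $\Delta_k\le N\log(2\chi)$. Suppose $\gamma>0$.

**Step 1: Separation.** Proposition 3 gives $\operatorname{gap}(\eta^k)\ge\min\{\delta/2,(1+\theta)^k\gamma\}$. Since $\theta\le1$, we have $\log(1+\theta)\ge\theta/2$. Hence the gap is at least $\delta/2$ for all

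$$
k\ge K_1:=\lceil(2/\theta)\log^+(\delta/\gamma)\rceil .
$$

**Step 2: Descent.** Proposition 2 gives $\nabla^2J\preceq\beta^{-1}I$. Therefore $\Delta_{k+1}\le\Delta_k-\frac\beta2|\nabla J(\eta^k)|^2$. For $k\ge K_1$, Proposition 4 yields

$$
\Delta_{k+1}\le\Delta_k-\frac\theta2\min\{\Delta_k,c\}.
$$

Thus $\Delta_k\le c$ after a further $K_2:=\lceil2N\log(2\chi)/(\theta c)\rceil$ iterations.

**Step 3: Linear convergence.** From then on, $\Delta_{k+1}\le(1-\theta/2)\Delta_k$. After another $K_3:=\lceil(2/\theta)\log(1/\epsilon)\rceil$ iterations, we have $\Delta_k\le c\epsilon$. Hence $F(\eta^k)/F^*=e^{2\Delta_k}\le1+\epsilon$. Since $2/\theta=16S^2/\beta$, we have $K_1+K_2+K_3\le K$.

Every limit point of the iterates is a global minimizer with the same order as $\eta^0$. By Theorem 1 there is exactly one such point. As $Q$ is compact, the iterates converge to it.

If $\gamma=0$, then (11) keeps the iterates in the compact set $\{\eta\in Q:\operatorname{gap}(\eta)=0\}$. This set contains no global minimizer, which proves part 2. $\blacksquare$

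## D Proofs in Section 3.3: Complexity

### D.1 Proof of Proposition 5

**Part 1.** Let $\|\cdot\|_\infty$ be the supremum norm on $[\mu,L]$. Markov's inequality (Borwein and Erdélyi, 1995) states that $\|r'\|_\infty\le2N^2\|r\|_\infty/(L-\mu)$ for $r\in\mathcal P_N$.

It follows that $|r|\ge\|r\|_\infty/2$ on a subinterval $I_r$ of length $(L-\mu)/(4N^2)$ that contains a maximizer of $|r|$. By coverage,

$$
\frac\rho4F(0)\|r\|_\infty^2\le\|r\|^2\le F(0)\|r\|_\infty^2. \tag{12}
$$

Thus $\|\cdot\|$ is a norm on $\mathcal P_N$, which gives Assumption 1.

Let $q\in\mathcal P_{N-1}$ and let $\ell$ be affine. The slope of $\ell$ is at most $2\max_{I_q}|\ell|$ divided by the length of $I_q$. Hence $\|\ell\|_\infty\le8N^2\max_{I_q}|\ell|$, and so $\|\ell q\|_\infty\ge\|\ell\|_\infty\|q\|_\infty/(16N^2)$. Combining this with (12) gives

$$
\|\ell q\|\ge\frac{\sqrt\rho}{32N^2}\|\ell\|_\infty\|q\|.
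$$

Taking $\ell=\lambda$ gives the stated $S$. For $\ell=1-a\lambda$, the identity $L\ell(\mu)-\mu\ell(L)=L-\mu$ gives $\|\ell\|_\infty\ge(L-\mu)/(L+\mu)$. Together with $\|\lambda q\|\le L\|q\|$, this gives the stated $\delta$.

**Part 2.** After rescaling, $\nu$ is a mixture over $\lambda_0\in[\mu,L]$ of measures with density proportional to $\lambda$ on $[(1-\zeta)\lambda_0,\lambda_0]$. In particular, it has infinite support.

Each density varies by a factor of at most two, so each component has coverage $1/(8N^2)$. By part 1, each component satisfies the first inequality in (5) with $\delta=\zeta/(200N^3L)$.

The square of that inequality is linear in the measure, so it passes to the mixture. The support lies in $[\mu/2,L]$, so we may take $S=2/\mu$.

**Part 3.** Put masses $1,1,W$ at $\lambda=1,2,3$, where $W\ge1$. Let $\delta_1$ be admissible for $W=1$. Then $\delta=\delta_1/\sqrt W$ and $S=1$ are admissible, so $\chi^2=W/\delta_1^2$.

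Among $p\in\mathcal R_2$ with $p(3)=0$, the unique minimizer of $p(1)^2+p(2)^2$ is $\bar p=(1-\lambda/3)(1-3\lambda/4)$. The optimal polynomial $p_W$ satisfies

$$
p_W(1)^2+p_W(2)^2+Wp_W(3)^2\le\bar p(1)^2+\bar p(2)^2.
$$

Hence $p_W\to\bar p$ as $W\to\infty$, and the ordered optimal schedule tends to $(1/3,3/4)$. Since $1-3\eta_2\to-5/4$, the same inequality gives $W(1-3\eta_1)^2=O(1)$.

Therefore $\|\lambda q_1\|^2=\Omega(W)$ and $\|\lambda q_2\|^2=O(1)$. At the minimizer the Hessian is $\operatorname{diag}(\Gamma)$, so its condition number is $\Omega(W)$. $\blacksquare$

### D.2 Proof of Corollary 1

The regularized objective has the form (3), with a measure of coverage $\epsilon/(8N^2)$ on $[0,L]$. Formula (7) gives $\chi=8192N^6/\epsilon$, with $\delta\le1/L\le S$. Thus $\eta^0\in Q$ and $\delta/\gamma\le N$.

Apply Theorem 2 with $\beta=\delta^2/(2N)$. For every $p$ in the comparison class,

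$$
F(\eta^K)\le(1+\epsilon)\big(\|p\|^2+\epsilon F(0)\big)\le\|p\|^2+3\epsilon F(0),
$$

where the last step uses $\|p\|^2\le F(0)$. $\blacksquare$

### D.3 Proof of Theorem 3

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1) in the following form. Let $X_i$ be i.i.d. positive semidefinite $n\times n$ matrices with mean $I$ and operator norm at most $r$. For $a\in(0,1]$,

$$
\Pr\Big(\Big\|\frac1B\sum_{i=1}^BX_i-I\Big\|_{\rm op}>a\Big)\le2n\exp\Big(-\frac{Ba^2}{3r}\Big).
$$

Its use for polynomial Gram matrices follows Cohen et al. (2013).

Fix a basis of $\mathcal P_N$ that is orthonormal in $L^2(\nu)$. Let $X_\tau$ be its Gram matrix in $L^2(\nu_\tau)$. Then $\mathbb EX_\tau=I$. The mass of $\nu_\tau$ is $f_\tau(x_0)\le RF(0)$, so (12) gives $\|X_\tau\|_{\rm op}\le4R/\rho$.

Let $\hat\nu$ be the average of $\nu_\tau$ over a batch. Except with probability $2(N+1)\exp(-B\rho a^2/(12R))$,

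$$
|\langle r_1,r_2\rangle_{\hat\nu}-\langle r_1,r_2\rangle|\le a\|r_1\|\|r_2\|\quad\text{for all }r_1,r_2\in\mathcal P_N. \tag{13}
$$

If $a\le1/2$, ratios of norms change by a factor of at most $\sqrt3$. Hence $\hat\nu$ satisfies Assumption 1, and the constants in Theorem 3 are admissible for both $\nu$ and $\hat\nu$.

**Part 1.** Take $a=\epsilon$ and apply Theorem 2 to $\hat\nu$. By (13),

$$
F(\eta^K)\le\frac{(1+\epsilon)^2}{1-\epsilon}F^*\le(1+7\epsilon)F^*.
$$

**Part 2.** Use the notation of Appendix C.5. Set $u=\min\{\epsilon/4,c\}$ and $a^2=u/(256N\chi^2)$. By a union bound, (13) holds for all $2K$ batches with probability at least $1-\xi$. We work on this event.

Proposition 3 applies to each step with that step's batch measure. The iterates therefore stay in $Q$, and their gap is at least $\delta/2$ from iteration $K_1$ onward.

Let $\hat g$ be the batch version of $g$. By (13), $\hat g_t=(g_t+e_1)/(1+e_2)$ with $|e_1|\le a/\delta$ and $|e_2|\le a$. Since $|g_t|\le1/\delta$, we get $|\hat g_t-g_t|\le4a/\delta$. Thus $|\hat g-g|^2\le u/(16S^2)$.

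Smoothness of the population objective gives

$$
\Delta_{k+1}\le\Delta_k-\beta g^\top\hat g+\frac\beta2|\hat g|^2=\Delta_k-\frac\beta2|g|^2+\frac\beta2|\hat g-g|^2 .
$$

For $k\ge K_1$, Proposition 4 now yields

$$
\Delta_{k+1}\le\Delta_k-\frac\theta2\min\{\Delta_k,c\}+\frac{\theta u}4.
$$

While $\Delta_k\ge u$, each step decreases it by at least $\frac\theta4\min\{\Delta_k,c\}$. Once $\Delta_k\le u$, it remains at most $u$.

We have $\Delta_{K_1}\le N\log(2\chi)$ and $c\epsilon\le u$. Hence $\Delta_k\le u$ after $K_1+2K_2+2K_3\le2K$ iterations. Finally, $e^{2u}\le1+\epsilon$. $\blacksquare$

## E Proofs in Section 4: Extensions and Limits

### E.1 Auxiliary Lemma

The momentum iteration has polynomials $p_0=1$, $p_1=1-\alpha_1\lambda$, and

$$
p_t=(1+b_t-\alpha_t\lambda)p_{t-1}-b_tp_{t-2}.
$$

**Lemma 2.** *Suppose $\alpha_1,\dots,\alpha_n$ and $b_2,\dots,b_n$ are nonzero. Then the map from these parameters to $p_n\in\mathcal R_n$ has a smooth local right inverse through the given parameters. If they are all positive, then $p_n$ has $n$ real nonzero roots.*

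*Proof.* We use the Euclidean algorithm to build a smooth local right inverse for the pair $(p_n,p_{n-1})\in\mathcal R_n\times\mathcal R_{n-1}$. The case $n=1$ is immediate.

Let $n\ge2$. Each $p_t$ has degree exactly $t$. For $(r_n,r_{n-1})$ near $(p_n,p_{n-1})$, polynomial division gives

$$
r_n=(a-\alpha\lambda)r_{n-1}-w,\qquad\deg w\le n-2,
$$

where $a,\alpha,w$ depend smoothly on the pair. At the original pair they equal $1+b_n$, $\alpha_n$ and $b_np_{n-2}$.

Evaluating at zero gives $w(0)=a-1$. Call this number $b$. It is nonzero near the original pair, so $r_{n-2}=w/b$ lies in $\mathcal R_{n-2}$ and depends smoothly on the pair. Induction applied to $(r_{n-1},r_{n-2})$ completes the construction. Holding $r_{n-1}=p_{n-1}$ fixed proves the first claim.

For positive parameters, the monic polynomials $\pi_t=p_t/\prod_{j\le t}(-\alpha_j)$ satisfy

$$
\pi_t=\Big(\lambda-\frac{1+b_t}{\alpha_t}\Big)\pi_{t-1}-\frac{b_t}{\alpha_t\alpha_{t-1}}\pi_{t-2}.
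$$

Since $b_t/(\alpha_t\alpha_{t-1})>0$, the polynomial $\pi_n$ is the characteristic polynomial of a real symmetric tridiagonal matrix. Its roots are real. They are nonzero because $p_n(0)=1$. $\blacksquare$

### E.2 Proof of Theorem 4

**Part 1.** The iteration restarts at every $t$ with $b_t=0$. Thus $p_{\alpha,b}$ is a product of block polynomials, each with positive parameters. By Lemma 2, each block polynomial is a product of real factors $1-\eta_j\lambda$. Collecting these factors gives $p_{\alpha,b}=p_\eta$ for some $\eta\in\mathbb R^N$.

Apply the right inverse of Lemma 2 in each block. For every $\eta'$ near $\eta$, the polynomial $p_{\eta'}$ is then realized by nearby feasible momentum parameters. If $(\alpha,b)$ is a local minimizer, it follows that $\eta$ is a local minimizer of $F$. Theorem 1 gives $F(\eta)=F^*$.

**Part 2.** Compose the meta objective with the right inverse of Lemma 2. The result equals $\Psi$ near $p_{\alpha,b}$. By the chain rule, $p_{\alpha,b}$ is stationary for $\Psi$ on $\mathcal R_N$. Convexity makes it a global minimizer. $\blacksquare$

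### E.3 Proof of Corollary 2

At $A_t=\eta_tI$, the loss has the form (3), where $\nu$ is the expected eigenvalue counting measure of $H$. Since $n\ge d$, this measure has a density on $(0,\infty)$. All its moments are finite.

The law of $H$ is orthogonally invariant. Hence $\mathcal L$ is invariant under simultaneous orthogonal conjugation of the $A_t$. At a scalar point, each matrix gradient therefore commutes with every orthogonal matrix and is a multiple of $I$.

Taking traces shows that the gradient of $\frac12\log\mathcal L$ in $A_t$ is $(\partial_tJ/d)I$. Matrix gradient descent with stepsize $d\beta$ thus coincides with Algorithm 1, and Theorem 2 applies. $\blacksquare$

### E.4 Proof of Proposition 6

**Part 1.** Take $H=\operatorname{diag}(1,2)$, $x^*=0$ and $x_0=(1,1)$. Then $x_2$ is an invertible affine function of $(\eta_1+\eta_2,\eta_1\eta_2)$. Hence

$$
G=(\eta_1+\eta_2-9)^2+\big((\eta_1-4)(\eta_2-4)-9\big)^2
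$$

is a strongly convex quadratic function of $x_2$. Writing $\eta=(4+y+h,\,4+y-h)$ gives

$$
G(y,h)=(2y-1)^2+(y^2-h^2-9)^2.
$$

The derivative of $G(y,0)$ is $4y^3-28y-4$. It is negative at $-3$ and positive at $-2$, so $G(\cdot,0)$ has a local minimizer $y_0\in(-3,-2)$.

Since $G(y,h)\ge G(y,0)$ for $|y|<3$, the point $(y_0,0)$ is a local minimizer of $G$. Its value exceeds $25=G(3,0)$.

**Part 2.** Take a single task that satisfies Assumption 1. Add independent centered noise of covariance $\sigma^2I$ to each inner gradient. The expected final loss is $F+\sigma^2U$, where

$$
U(\eta)=\tfrac12\sum_j\lambda_j\big[\eta_1^2(1-\eta_2\lambda_j)^2+\eta_2^2\big].
$$

By Theorem 1, $F$ has two nondegenerate minimizers, which are swaps of each other. By the implicit function theorem, each minimizer $\eta^*$ persists as a local minimizer for small $\sigma$, with value $F^*+\sigma^2U(\eta^*)+O(\sigma^4)$. Their entries are distinct and positive, so

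$$
U(\eta_1^*,\eta_2^*)-U(\eta_2^*,\eta_1^*)=-\eta_1^*\eta_2^*(\eta_1^*-\eta_2^*)\sum_j\lambda_j^2\ne0.
$$

The two local minima therefore have different values for all sufficiently small $\sigma>0$. $\blacksquare$
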